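# Weak Mixability with Exact Constants: Optimal Additive Terms for Regular Convex Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalnishkan and Vyugin showed that, in a game with finitely many outcomes, the best expert can be matched up to an additive term $o(n)$ exactly when the game is convex. We find the smallest additive term, with its leading constant, for every fixed number of experts and every convex game, bounded or not, that satisfies a regularity condition. The constants for a known and an unknown horizon are the values of two convex programs. The condition holds for all convex non-mixable games with a semialgebraic set of superpredictions, and the optimal term is then $(C+o(1))n^\alpha$ with $C>0$ and rational $\alpha\in(0,1)$. For two experts in a bounded regular game, the programs reduce to ordinary differential equations. For smooth binary games with power-law tails, we write them out for any number of experts.

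## 1 Introduction

In prediction with expert advice, a learner predicts outcomes $\omega_1,\omega_2,\dots$ from a finite set after reading the predictions of $N$ experts. The learner aims to guarantee
$$\mathrm{Loss}(n)\le \mathrm{Loss}_i(n)+f(n),\qquad i=1,\dots,N,\tag{1}$$
where $\mathrm{Loss}(n)$ and $\mathrm{Loss}_i(n)$ are the cumulative losses of the learner and of expert $i$.

A constant $f$ is possible precisely in mixable games [1]. The main theorem of Kalnishkan and Vyugin [2, Theorem 7] says that $f(n)=o(n)$ is possible precisely in convex games. They obtain $f(n)=C\sqrt n$ for bounded games, give no rate for unbounded ones, and leave lower bounds open in both cases.

For fixed $N$, optimal leading constants have been found for the absolute-loss game and its linear counterpart. With a known horizon, the answer for two experts is Cover's $\sqrt{n/(2\pi)}$ [3]. Three, four and five experts are treated in [4,5,6], and Drenska and Kohn [7] describe the limit for all $N$ by a partial differential equation. With an unknown horizon, Harvey, Liaw, Perkins and Randhawa [8] found the optimal two-expert term $0.653\ldots\sqrt n$.

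For general non-mixable losses, the results known to us concern orders of growth. Audibert [9] relates rates of statistical aggregation to the convexity of the loss. Frongillo, Luo, Mehta and Schneider [10] determine the regret to the best constant prediction for every proper loss, within a factor of order $|\Omega|\log n$. They also find its exact order for regularly varying and power-law binary families.

We obtain upper and lower bounds that agree to a factor $1+o(1)$ for general losses. Theorem 4 expresses the optimal constants of a regular convex game as the values of convex programs. It covers every fixed $N$, unbounded losses, and both kinds of horizon. By Theorem 5, it applies with positive constants to every semialgebraic game that is weakly mixable but not mixable. For these games, the $o(n)$ of [2] is thus replaced by the asymptotically optimal term.

Section 6 evaluates the constants for bounded games and two experts. Two results there need no regularity assumption: the best constant in front of $\sqrt n$, and an asymptotic formula for the best $a$ in $f(n)=a+\varepsilon n$. Section 7 treats unbounded binary games with power-law tails, including the examples of [2, Appendix A].

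Exact asymptotics in $n$ remain open for irregular games. Our main theorem also excludes rates of the form $n^{o(1)}$ and $n^{1-o(1)}$, and we do not solve the convex programs in closed form in general.

## 2 Preliminaries

### 2.1 Games and Expert Advice

We keep the setting of [2]. A game consists of a finite outcome space $\Omega$, a compact prediction space $\Gamma$, and a continuous loss $\lambda:\Omega\times\Gamma\to[0,+\infty]$. Every prediction is assumed to be a limit of predictions whose losses are all finite.

Let $S\subseteq\mathbb R^\Omega$ be the set of finite superpredictions, that is, of vectors $a$ with $a\ge\lambda(\cdot,\gamma)$ for some $\gamma$. This set is closed. The game is *convex* if $S$ is convex. **All games below are convex, and $N\ge2$ is fixed.**

On each trial the experts announce predictions, then the learner does, and then the outcome is revealed. An adversary controls the experts and the outcomes.

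**Definition 1.** A function $f$ is an *additive term* if a single strategy guarantees (1) for all $n$. The number $R_n$ is the infimum of the values $f(n)$ for which some strategy guarantees (1) at the given horizon $n$.

### 2.2 Splits

Write $|x|$ for the sum of the coordinates of $x$. Let $\Delta$ be the probability simplex in $\mathbb R^N$, with relative interior $\Delta^\circ$ and centre $\pi$. Functions on $\Delta$ are extended to $\mathbb R_+^N$ by $\varphi(x)=|x|\varphi(x/|x|)$ and $\varphi(0)=0$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the supremum norm of a function on $\Delta$.

The Bayes risk is $H(y)=\inf_{a\in S}\langle y,a\rangle$ for $y\in\mathbb R_+^\Omega$. It is concave and homogeneous, hence superadditive. It is also continuous, because it is an infimum of linear functions and a finite concave function on a polyhedral cone.

A *split* is a nonnegative $N\times\Omega$ matrix $w$, with rows $w_i$ and columns $w^\omega$. Its *prior* is $p=\sum_\omega w^\omega$, and we put $P=\sum_iw_i$. Unless a prior outside $\Delta$ is specified, the entries of a split sum to 1. A split is then a joint distribution of an expert and an outcome, with posteriors $p^\omega=w^\omega/P(\omega)$. Define
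$$g(w)=H(P)-\sum_iH(w_i),\qquad J_w(\varphi)=\varphi(p)-\sum_\omega\varphi(w^\omega).$$
We have $g\ge0$, and $J_w(\varphi)\ge0$ for concave $\varphi$. Adding a constant to $\varphi$ on $\Delta$ does not change $J_w(\varphi)$.

For $c\in(0,\infty)^N$, let $cx$ be the coordinatewise product and let $cw$ have rows $c_iw_i$. Superadditivity of $H$ gives
$$g(cw)\ge(\min_ic_i)\,g(w).\tag2$$

### 2.3 Entropies

For continuous $\varphi$, put
$$e(p,\varphi)=\max\{g(w)-J_w(\varphi):\ w\text{ has prior }p\}\ge0.$$
If $\varphi$ is differentiable at $p\in\Delta^\circ$, let
$$B_{\varphi,p}(x)=\varphi(p)+\langle\nabla\varphi(p),x-p\rangle-\varphi(x).$$
Then $J_w(\varphi)=\mathbf E_PB_{\varphi,p}(p^\omega)$ for splits with prior $p$. So enlarging $B_{\varphi,p}$ can only decrease $e(p,\varphi)$.

Let $\mathcal F_p$ consist of the continuous functions on $\Delta$ that have a second-order Taylor expansion at $p$ and satisfy $B_{\varphi,p}(x)\ge a\|x-p\|^2$ on $\Delta$ for some $a>0$. An *entropy* is a continuous function on $\Delta$ that is $C^2$ on $\Delta^\circ$, with negative definite Hessian along the simplex. An entropy belongs to every $\mathcal F_p$. One example is
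$$h(x)=\sum_{i}\Big(\sqrt{x_i|x|}+\sqrt{x_i(x_1+\dots+x_{i-1})}\Big).$$

For $\varphi\in\mathcal F_p$ and $\zeta>0$, there is a polynomial $q\in\mathcal F_p$ with the same tangent plane at $p$ such that
$$(1+\zeta)B_{\varphi,p}\le B_{q,p}\le(1+2\zeta)B_{\varphi,p}.\tag3$$
Indeed, the ratio of $B_{\varphi,p}$ to its quadratic part is continuous and positive on $\Delta$, so it can be approximated uniformly by polynomials.

### 2.4 The Modulus of a Game

For distributions $Q,Q'$ on $\Omega$, let $d(Q,Q')=1-\sum_\omega\sqrt{Q(\omega)Q'(\omega)}$. For $u>0$, put
$$M(u)=\max_{Q,Q'}\Big[H\Big(\frac{Q+Q'}2\Big)-\frac{H(Q)+H(Q')}2-u\,d(Q,Q')\Big].$$
This function is nonnegative and nonincreasing, and it tends to 0 by compactness.

For $\delta\in(0,1/2]$, let $Tx=(1-\delta)x+\delta|x|\pi$. We apply $T$ to a split column by column.

**Lemma 2.** *For every split $w$, every $u>0$, and every $p\in\Delta^\circ$ with least coordinate $a$:*

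(a) $g(w)\le4NM(u)+6uJ_w(h)$;

(b) $(1-\delta)g(w)\le g(Tw)+4M(u)+6u\sqrt\delta\,J_w(h)$;

(c) $e(p,-u\|\cdot-p\|^2)\ge2aM(u/a)$.

Appendix A contains the proof. By (a) and (c), for each $\varphi\in\mathcal F_p$ there is $A>0$ such that
$$A^{-1}M(Au)\le e(p,u\varphi)\le AM(u/A)\qquad\text{for all }u>0.\tag4$$

## 3 Regular Games

A *scale* is a positive $C^1$ function $\rho$, defined for large $t$, such that $t\rho'(t)/\rho(t)\to\alpha\in(0,1)$. The basic example is $t^\alpha$. Put
$$r(u)=\rho'(\rho^{-1}(u)),\qquad \mu=1/\alpha-1.$$
Then $\rho(t+1)-\rho(t)\sim\rho'(t)\sim\rho'(t+1)$, and $r(su)/r(u)\to s^{-\mu}$ for every $s>0$.

**Definition 3.** A game is *$\rho$-regular* for $N$ experts if the finite limit
$$\mathcal E\varphi(p)=\lim_{u\to\infty}\frac{e(p,u\varphi)}{r(u)}$$
exists for all $p\in\Delta^\circ$ and $\varphi\in\mathcal F_p$.

The definition involves only one trial of the game. The operator $\mathcal E$ is convex and satisfies $\mathcal E(s\varphi)=s^{-\mu}\mathcal E\varphi$. Our main result is as follows.

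**Theorem 4.** *Let a convex game be $\rho$-regular for $N$ experts, and put*
$$c^\pm=\inf\{\|\psi\|:\ \psi\text{ is an entropy and }\mathcal E\psi\le\pm\psi\text{ on }\Delta^\circ\}.\tag5$$
*Both constants are finite, and both are positive unless $\mathcal E\equiv0$. Moreover:*

(i) $R_n/\rho(n)\to c^+$;

(ii) *there is an additive term of the form $(c^-+o(1))\rho(n)$, and every additive term $f$ satisfies $\limsup f(n)/\rho(n)\ge c^-$.*

Regularity is automatic for a large class of games.

**Theorem 5.** *Let a game be convex and not mixable.*

(i) *If $S$ is semialgebraic, there is a rational $\alpha\in(0,1)$ such that, for every $N$, the game is $t^\alpha$-regular with $\mathcal E\not\equiv0$.*

(ii) *Suppose that $S$ is definable in an o-minimal expansion of the real field, and that $u^{-k}\le M(u)\le u^{-1/k}$ for some $k\ge1$ and all large $u$. Let $\rho$ be the inverse of $u\mapsto u/M(u)$. Then, for every $N$, the game is $\rho$-regular with $\mathcal E\not\equiv0$.*

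Part (ii) allows losses built from real powers, exponentials and logarithms. Theorem 5 is proved in Appendix D.

Sections 4 and 5 prove Theorem 4. We treat its two parts together by writing $\tau=\pm1$ for the sign in (5). Both sections use the next two lemmas, in which the game is assumed $\rho$-regular.

**Lemma 6.** *Let $\eta>0$. For all sufficiently small $\delta$ and sufficiently large $t$, every split satisfies*
$$(1-\delta)g(w)\le g(Tw)+\eta\rho(t)J_w(h)+\eta\rho'(t).$$

**PROOF.** Regularity and (4) give $M=O(r)$. Choose $s$ so large that $4M(s\rho(t))\le\eta\rho'(t)$ for large $t$. Apply Lemma 2(b) with $u=s\rho(t)$ and $6s\sqrt\delta\le\eta$. □

**Lemma 7.** *Let $\psi$ and $F$ be continuous on $\Delta$, with $\psi-\eta_0h$ concave for some $\eta_0>0$. Suppose that $\mathcal E\psi\le F$ almost everywhere. For every $\eta>0$ there is an entropy $\varphi$ with $\|\varphi-\psi\|\le\eta$ such that, on each compact subset of $\Delta^\circ$,*
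$$e(p,u\varphi)\le(F(p)+\eta)\,r(u)$$
*for all sufficiently large $u$, uniformly in $p$.*

Here $\psi\in\mathcal F_p$ for almost every $p$, since by Alexandrov's theorem a concave function has a second-order Taylor expansion almost everywhere. The lemma is proved in Appendix B.

## 4 Lower Bound

We first turn a strategy into a sequence of concave functions. This is a form of minimax duality for regret [11]. Recursions of the same kind occur in repeated games with incomplete information [12].

**Lemma 8.** *If a strategy guarantees (1) at horizon $n$, there are concave functions $0=\Psi_0\ge\Psi_1\ge\dots\ge\Psi_n\ge-f(n)$ on $\Delta$ such that every split satisfies*
$$g(w)+\sum_\omega\Psi_t(w^\omega)\le\Psi_{t-1}(p),\qquad 1\le t\le n.\tag6$$
*Each $\Psi_t$ depends on the strategy but not on $n$.*

**PROOF.** Restrict the experts to predictions with finite losses. The learner's losses must then be finite as well. Put $\Psi_t(p)=-\sup_x\langle p,x\rangle$, where $x=(\mathrm{Loss}(t)-\mathrm{Loss}_i(t))_i$ ranges over the vectors reachable against the strategy.

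Take a history of length $t-1$ leading to $x$, a split $w$, and $\eta>0$. Let expert $i$ use a loss vector $a_i$ with $\langle w_i,a_i\rangle\le H(w_i)+\eta$. The learner replies with some loss vector $b\in S$. Outcome $\omega$ leads to $x^\omega=(x_i+b(\omega)-a_i(\omega))_i$, and
$$-\sum_\omega\Psi_t(w^\omega)\ge\sum_\omega\langle w^\omega,x^\omega\rangle\ge\langle p,x\rangle+g(w)-N\eta.$$
This proves (6). A split with only one nonzero column gives $\Psi_t\le\Psi_{t-1}$. □

**Lemma 9.** *In a $\rho$-regular game, let $\Phi_t$ be concave functions with $\|\Phi_t\|=O(\rho(t))$. Suppose that*
$$g(w)+\sum_\omega\Phi_t(w^\omega)\le\Phi_{t+\tau}(p)\tag7$$
*for all splits and all large $t$. Then $c^\tau\le\|\liminf_t\Phi_t/\rho(t)\|$.*

The proof is given in Appendix C.

Let $f$ be an additive term with $\limsup f/\rho<\infty$. The functions of Lemma 8 satisfy (7) with $\tau=-1$. Hence $c^-\le\limsup f/\rho$.

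For a known horizon, let $\Phi_0=0$, and let $\Phi_{t+1}$ be the least concave majorant of
$$p\mapsto\sup\Big\{g(w)+\sum_\omega\Phi_t(w^\omega):\ w\text{ has prior }p\Big\}.\tag8$$
If a strategy guarantees (1) at horizon $n$, induction on $t$ gives $\Phi_t\le\Psi_{n-t}+f(n)$. Therefore $0\le\Phi_n\le R_n$. Section 5 shows independently that $R_n=O(\rho(n))$. Lemma 9 with $\tau=1$ then gives $c^+\le\liminf R_n/\rho(n)$.

To prove positivity, suppose that $\mathcal E\not\equiv0$. By (4), $\ell=\liminf M/r>0$. Let $\psi$ be feasible for $c^+$, so that $\psi\ge0$, and put $m=\|\psi\|>0$.

A minimiser $p$ of $\psi(x)+4N^2m\|x-\pi\|^2$ satisfies $\|p-\pi\|\le1/(2N)$ and $B_{\psi,p}\le4N^2m\|\cdot-p\|^2$. Lemma 2(c) yields
$$m\ge\mathcal E\psi(p)\ge\frac{\ell}{N}(8N^3m)^{-\mu}.$$
Thus $c^+>0$. Since $R_n\le f(n)$ for every additive term, the upper bound of the next section gives $c^-\ge c^+$.

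## 5 Upper Bound

### 5.1 The Algorithm

The algorithm takes bounded functions $\Psi_0,\Psi_1,\dots$ on $\Delta$ as parameters. It is a time-varying version of the entropy-based algorithm of Reid, Frongillo, Williamson and Mehta [13]. Put
$$V_t(x)=\sup_{p\in\Delta}\,[\langle p,x\rangle+\Psi_t(p)].$$

```
(1) x := (0,...,0)
(2) FOR t = 1,2,...
(3)   read the experts' predictions γ^1,...,γ^N
(4)   choose a_i in S with a_i ≤ λ(·,γ^i) + 2^(-t),  i = 1,...,N
(5)   v(ω) := V_{t-1}(x) − V_t(x − (a_1(ω),...,a_N(ω))),  ω in Ω
(6)   output γ with λ(·,γ) ≤ v, and observe ω_t
(7)   x_i := x_i + λ(ω_t,γ) − a_i(ω_t),  i = 1,...,N
(8) END FOR
```

Step (4) is possible by the approximation assumption of Subsection 2.1. In a bounded game we take $a_i=\lambda(\cdot,\gamma^i)$.

**Lemma 10.** *Suppose that (6) holds with a constant $d_t$ added to its right-hand side. Then step (6) of the algorithm can always be carried out, and (1) holds with*
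$$f(n)=\sup\Psi_0-\inf\Psi_n+\sum_{t\le n}d_t+1.$$
*The last summand can be omitted for bounded games.*

**PROOF.** Fix a distribution $P$. Choose arbitrary $p^\omega\in\Delta$ and form the split with $w^\omega=P(\omega)p^\omega$. Write $a(\omega)=(a_i(\omega))_i$. Then
$$\begin{aligned}\mathbf E_P[\langle p^\omega,x-a(\omega)\rangle+\Psi_t(p^\omega)]&\le\langle p,x\rangle-\sum_iH(w_i)+\sum_\omega\Psi_t(w^\omega)\\&\le V_{t-1}(x)-H(P)+d_t.\end{aligned}$$
Before running the algorithm, we replace each $\Psi_t$ by $\Psi_t-\sum_{s\le t}d_s$, so we may assume $d_t=0$. Maximising over the $p^\omega$ gives $\langle P,v\rangle\ge H(P)$ for every $P$. Since $S$ is closed, convex and upward closed, separation shows that $v\in S$.

Adding a constant to all coordinates of $x$ adds that constant to $V_t(x)$. Hence $V_t(x)$ does not increase along the play. After trial $n$ we have $x_i+\inf\Psi_n\le V_n(x)\le V_0(0)=\sup\Psi_0$. Step (4) contributes at most 1 in total. □

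**Remark 11.** Take $\Psi_t=6\sqrt t\,(h-\|h\|)$ and $d_t=4NM(\sqrt t)$. Lemmas 2(a) and 10 then recover the $o(n)$ bound of [2] for every convex game.

### 5.2 Choosing the Parameters

By Lemma 2(a), $\mathcal Eh$ is bounded on $\Delta^\circ$. So $h+\tau A$ is feasible in (5) for large $A$, and $c^\tau<\infty$.

Take any feasible $\psi$ and any $\eta>0$. Apply Lemma 7 to $\psi+\eta h$ with $F=\tau\psi$, obtaining $\varphi$. Choose $\delta\le\eta$ as in Lemma 6. The set $T\Delta$ is a compact subset of $\Delta^\circ$, so for large $t$,
$$g(Tw)\le\rho(t)J_w(\varphi\circ T)+(\tau\psi(Tp)+\eta)\rho'(t).$$
Put $\chi=(\varphi\circ T+\eta h)/(1-\delta)$. Lemma 6 gives
$$g(w)\le\rho(t)J_w(\chi)+\frac{\tau\psi(Tp)+2\eta}{1-\delta}\,\rho'(t).$$
As $\eta\to0$, the function $\chi$ tends uniformly to $\psi$. We can therefore find functions $\chi_k$ with $\|\chi_k\|\to c^\tau$, numbers $\eta_k\to0$, and thresholds $t_k$ such that
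$$g(w)\le\rho(t)J_w(\chi_k)+(\tau\chi_k(p)+\eta_k)\rho'(t)\tag9$$
for all splits and all $t\ge t_k$.

Choose increasing integers $n_k\ge\max(t_k,t_{k+1})$ with $n_{k+1}/n_k\to\infty$. For $n_k\le t\le n_{k+1}$, let $\chi^t$ pass from $\chi_k$ to $\chi_{k+1}$ linearly in $\ln t$. Then $\|\chi^{t+1}-\chi^t\|=o(1/t)$. The functions $\Phi_t=\rho(t)\chi^t$ consequently satisfy
$$\Phi_{t+\tau}-\Phi_t=(\tau\chi^t+o(1))\rho'(t)$$
uniformly on $\Delta$. Inequality (9) is preserved under convex combinations. Hence (7) holds up to errors $o(\rho'(t))$, whose sum over $t\le n$ is $o(\rho(n))$.

For $\tau=-1$, apply Lemma 10 with $\Psi_t=\Phi_{n_1+t}$. For $\tau=1$ and horizon $n$, apply it with $\Psi_t=\Phi_{n_1+n-t}$. In both cases the bound is $(c^\tau+o(1))\rho(n)$. This completes the proof of Theorem 4.

## 6 Bounded Games

Throughout this section $0\le\lambda\le L$. The vectors $a_i$ range over the loss vectors $\lambda(\cdot,\gamma)$, and $P$ ranges over distributions on $\Omega$. Put $D_P(a)=\langle P,a\rangle-H(P)\ge0$ and $\bar a(\omega)=(a_i(\omega)-\mathbf E_Pa_i)_i$.

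For a split, let $z(\omega)=p^\omega-p$. Since $\mathbf E_Pz=0$,
$$g(w)=\max_{a_1,\dots,a_N}\Big[-\mathbf E_P\langle\bar a,z\rangle-\sum_ip_iD_P(a_i)\Big].\tag{10}$$

### 6.1 Reduction to a Differential Equation

**Lemma 12.** *Let $\varphi\in\mathcal F_p$, and let $W(z)$ be the quadratic part of $B_{\varphi,p}(p+z)$. Put $W^*(y)=\max_{|z|=0}[\langle y,z\rangle-W(z)]$ and*
$$\hat e(u)=\max_{P,a_1,\dots,a_N}\Big[\frac{\mathbf E_PW^*(\bar a)}u-\sum_ip_iD_P(a_i)\Big].$$
*For each $\zeta\in(0,1)$ and all large $u$, we have $\hat e((1+\zeta)u)\le e(p,u\varphi)\le\hat e((1-\zeta)u)$.*

**PROOF.** Use (10). The expression $-\langle\bar a,z\rangle-uB_{\varphi,p}(p+z)$ can be positive only if $\|z\|=O(1/u)$. In that region $B_{\varphi,p}(p+z)=(1+o(1))W(z)$, which gives the upper bound.

For the lower bound, take $z(\omega)$ to be the maximiser in $W^*(-\bar a(\omega))$, divided by $u$. It is linear in $\bar a(\omega)$, so it has mean zero. It is $O(1/u)$, so it defines a split for large $u$. The expression above then equals $(1+o(1))W^*(\bar a)/u$, uniformly. □

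By compactness, $u\hat e(u)$ decreases to the maximum of $\mathbf E_PW^*(\bar a)$ subject to $D_P(a_i)=0$ for all $i$. For $\rho=\sqrt t$ we have $r(u)=1/(2u)$. So **every bounded convex game is $\sqrt t$-regular for every $N$**, with
$$\mathcal E\varphi(p)=2\max\{\mathbf E_PW^*(\bar a):\ D_P(a_i)=0\text{ for all }i\}.\tag{11}$$

Now let $N=2$ and identify $\Delta$ with $[0,1]$ through the first coordinate. Then $W^*(y)=(y_1-y_2)^2/(-2\varphi''(p))$. In a $\rho$-regular game, Lemma 12 gives $\mathcal E\varphi=\kappa\cdot(-\varphi'')^{-\mu}$, where
$$\kappa(p)=\lim_{u\to\infty}\frac1{r(u)}\max_{P,a_1,a_2}\Big[\frac{\mathrm{Var}_P(a_1-a_2)}{2u}-pD_P(a_1)-(1-p)D_P(a_2)\Big].$$
The function $\kappa$ is symmetric about $1/2$ and convex, hence continuous on $(0,1)$. By (4), it is either identically zero or everywhere positive.

**Theorem 13.** *Consider a bounded convex game that is $\rho$-regular for two experts, with $\kappa>0$. For $m>0$, let $y_m^\pm$ solve*
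$$y''=\mp(\kappa/y)^{1/\mu},\qquad y(1/2)=m,\quad y'(1/2)=0.$$
*Then $c^+$ is the infimum of the $m$ for which $y_m^+$ stays positive throughout $(0,1)$, and*
$$c^-=\inf_{m>0}\ \lim_{p\to1}y_m^-(p).$$

**PROOF.** Put $\beta=1/\mu$. A positive $y_m^+$ is feasible for $c^+$. If $y_m^-$ is bounded, then $-y_m^-$ is feasible for $c^-$. It remains to prove the reverse inequalities.

Let $\psi$ be feasible for $c^+$, so that $-\psi''\ge(\kappa/\psi)^\beta$. The constraint is convex, so we may assume that $\psi$ is symmetric. Take $m>\psi(1/2)$. At $1/2$, the difference $y_m^+-\psi$ is positive and has zero derivative. It is convex for as long as it is positive. Hence $y_m^+>\psi>0$ throughout $(0,1)$.

Let $-y$ be feasible for $c^-$, and put $C=\|y\|$. Let $G$ be the Green operator of $-d^2/dp^2$ with zero boundary values. Then $y''\ge(\kappa/y)^\beta$ and $y\le C-G[y'']$. Define
$$y_0=C,\qquad y_{k+1}=C-G[(\kappa/y_k)^\beta].$$
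Induction gives $y\le y_{k+1}\le y_k$. By monotone convergence, the limit is a symmetric positive solution of $y''=(\kappa/y)^\beta$ bounded by $C$. It is therefore one of the $y_m^-$. □

**Corollary 14.** *For any bounded convex game and two experts, put*
$$\sigma^2=\max\{\mathrm{Var}_P(a_1-a_2):\ D_P(a_1)=D_P(a_2)=0\}.$$
*Then $R_n/\sqrt n\to\sigma/\sqrt{2\pi}$. The least value of $\limsup f(n)/\sqrt n$ over additive terms is $\xi\sigma/2$, where $\xi=1.3069\ldots$ is the positive root of $\xi\int_0^\xi e^{s^2/2}ds=e^{\xi^2/2}$.*

**PROOF.** By (11), $\kappa=\sigma^2$ and $\mu=1$. If $\sigma=0$, both constants in (5) vanish. Otherwise the solutions in Theorem 13 are
$$y_m^\pm=me^{\mp x^2/2},\qquad p-\frac12=\frac m\sigma\int_0^xe^{\mp s^2/2}ds.$$
The first stays positive on $(0,1)$ exactly when $m\ge\sigma/\sqrt{2\pi}$. The second has boundary value $\sigma/(2I(x))$, where $I(x)=e^{-x^2/2}\int_0^xe^{s^2/2}ds$ and $x$ corresponds to $p=1$. Since $I'=1-xI$, the maximum of $I$ is $1/\xi$. □

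The absolute-loss game has $\sigma=1$, which returns the constants of [3] and [8]. The equation $yy''=-1$ appears in the work of Mertens and Zamir [12].

**Remark 15.** For an example on another scale, take $\Omega=\{-1,1\}$, $\Gamma=[-1,1]$ and $\lambda=1-\omega\gamma+\gamma^4$. Put $v=p(1-p)$, $s=\gamma_1-\gamma_2$ and $m=p\gamma_1+(1-p)\gamma_2$. The variance in the definition of $\kappa$ is at most $s^2$, and
$$pD_P(a_1)+(1-p)D_P(a_2)\ge v\big[6m^2s^2+4(1-2p)ms^3+(1-3v)s^4\big]\ge\tfrac13v(1-v)s^4.$$
Both inequalities are equalities when $m=-(1-2p)s/3$ and $\mathbf E_P\omega=4m^3$. The variance is then $(1+o(1))s^2$ as $s\to0$. Maximising over $s$ shows that the game is $t^{1/3}$-regular for two experts, with $\kappa=9/(16v(1-v))$.

### 6.2 Additive Terms of the Form $a+\varepsilon n$

For two experts and $\varepsilon>0$, let $a(\varepsilon)$ be the infimum of the $a\ge0$ for which $a+\varepsilon n$ is an additive term. Define
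$$K_\varepsilon(p)=\max_{P,a_1,a_2}\frac{\mathrm{Var}_P(a_1-a_2)}{2\big(\varepsilon+pD_P(a_1)+(1-p)D_P(a_2)\big)},\qquad A(\varepsilon)=\int_0^{1/2}pK_\varepsilon(p)\,dp.$$

**Theorem 16.** *For every convex game with $0\le\lambda\le L$, every $\varepsilon>0$ and every $\zeta\in(0,1/2)$,*
$$(1-2\zeta)A(\varepsilon)-3L/\zeta\le a(\varepsilon)\le(1+\zeta)\big(A(\varepsilon)+3L/\zeta\big).$$
*If the game is not mixable, then $a(\varepsilon)\sim A(\varepsilon)$ as $\varepsilon\to0$.*

No regularity is assumed here. The proof is in Appendix E.

## 7 Unbounded Games

In an unbounded game, a rare outcome can move the posterior a long way. The operator $\mathcal E$ is then no longer a differential operator. For $\Omega=\{0,1\}$, write $H(q)$ for $H(1-q,q)$.

**Theorem 17.** *Let a binary convex game have $H\in C^2(0,1)$. Suppose that, for some $K>0$ and $\theta\in(0,1)$,*
$$\lim_{q\to0}\frac{-H''(q)}{q^{\theta-2}}=K\theta(1-\theta)\ \ge\ \limsup_{q\to0}\frac{-H''(1-q)}{q^{\theta-2}}.$$
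*Put $\alpha=1-\theta$. For every $N$ the game is $t^\alpha$-regular, with*
$$\mathcal E\varphi(p)=\sup_{x\in\Delta\setminus\{p\}}\left(K\theta^\theta\,\frac{1-\sum_ip_i^\alpha x_i^\theta}{B_{\varphi,p}(x)^\theta}\right)^{1/\alpha}.\tag{12}$$
*In particular, $c^+/K$ and $c^-/K$ are positive and depend only on $\theta$ and $N$.*

**PROOF.** Fix $p$ and $\varphi\in\mathcal F_p$. Put $B=B_{\varphi,p}$, $a=\min_ip_i$ and $U(x)=1-\sum_ip_i^\alpha x_i^\theta\ge0$. The supremum in (12) is finite because $U(x)=O(\|x-p\|^2)$.

For a split with prior $p$, let $q=P(1)$, let $x$ be the posterior after outcome 1, and put $q_i=qx_i/p_i$. Then $g(w)=H(q)-\sum_ip_iH(q_i)$ and $J_w(\varphi)\ge qB(x)$.

Given $K'>K$, choose a small $q_0>0$ such that $K'q^\theta-H(q)$ and $K'q^\theta-H(1-q)$ are concave on $[0,q_0]$. If $q\le aq_0$, then all $q_i\le q_0$. For $x\ne p$, maximising over $q$ gives
$$g(w)-uJ_w(\varphi)\le K'U(x)q^\theta-uB(x)q\le r(u)\left(\frac{K'\theta^\theta U(x)}{B(x)^\theta}\right)^{1/\alpha},$$
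where $r(u)=\alpha u^{-\theta/\alpha}$. For $x=p$ the left-hand side is at most zero. The case $1-q\le aq_0$ is symmetric.

For the remaining $q$, the function $H$ is $C^2$ near $q$ and bounded on $[0,1]$. Hence $g(w)=O(\sum_ip_i(q_i-q)^2)=O(J_w(\varphi))$, uniformly. These splits contribute nothing when $u$ is large. This proves the upper bound in (12).

For the lower bound, fix $x\ne p$ and $s>0$, and take $q=su^{-1/\alpha}$. The posterior after outcome 0 is $p+O(q)$, so $J_w(\varphi)=qB(x)+O(q^2)$. Integrating the hypothesis twice gives $H(q)=H(0)+(K+o(1))q^\theta$. Thus $g(w)=(KU(x)+o(1))q^\theta$. Optimising over $s$ and $x$ proves (12).

The last assertion follows from Theorem 4 on replacing $\psi$ by $K\psi$ in (5). □

The games of [2, Appendix A] with boundary $y=x^{-m}$ have, up to the labelling of outcomes,
$$H(q)=Kq^{m/(m+1)}(1-q)^{1/(m+1)},\qquad K=(m+1)m^{-m/(m+1)}.$$
Their optimal additive term is therefore $(c^-+o(1))\,n^{\max(m,1)/(m+1)}$, with $c^-$ given by (5) and (12).

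## Appendix A. Proof of Lemma 2

We use the dyadic argument for approximately midconvex functions (cf. [14]). Fix $Q,Q'$, and put $d=d(Q,Q')$, $Q_x=(1-x)Q+xQ'$ and
$$j(x)=H(Q_x)-(1-x)H(Q)-xH(Q').$$
The function $j$ is concave and vanishes at 0 and 1. Convexity of $d(Q,\cdot)$ gives
$$j(x/2)-j(x)/2\le M(u)+u\,d(Q,Q_x)\le M(u)+uxd.$$
By induction, $j(2^{-k})\le2M(u)+2k2^{-k}ud$.

Let $x\le1/2$ and $2^{-k}\le x<2^{1-k}$. Then $j(x)\le2j(2^{-k})$ and $4k2^{-k}\le3\sqrt2\,2^{-k/2}\le6\sqrt{x(1-x)}$. By symmetry and homogeneity, all $y,z\in\mathbb R_+^\Omega$ satisfy
$$H(y+z)-H(y)-H(z)\le4M(u)(|y|+|z|)+6u\Big(\sqrt{|y||z|}-\sum_\omega\sqrt{y(\omega)z(\omega)}\Big).\tag{13}$$

For (a), sum (13) over $i\ge2$, with $y=w_1+\dots+w_{i-1}$ and $z=w_i$. Each bracket is $J_w$ applied to one of the concave summands of $h$.

For (b), sum (13) over all $i$, with $y=(1-\delta)w_i$ and $z=\delta P/N$. The left-hand sides add up to $(1-\delta)g(w)-g(Tw)$. The $i$-th bracket is at most $\sqrt\delta\,J_w(\sqrt{x_i|x|})$.

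For (c), take $w_1=p_1Q$ and $w_i=p_iQ'$ for $i\ge2$. Then $g(w)=j(1-p_1)\ge2aj(1/2)$. With $v=p_1(1-p_1)$, we have $P\ge v(Q+Q')$, and so
$$\mathbf E_P\|p^\omega-p\|^2\le2v^2\sum_\omega\frac{(Q-Q')^2}P\le\frac12\sum_\omega\frac{(Q-Q')^2}{Q+Q'}\le2d.$$
Maximising over $Q,Q'$ finishes the proof. □

## Appendix B. Proof of Lemma 7

We average over perturbations, in the manner of Krylov [15]. Let $\nu$ be a smooth probability density supported in $[1,1+\zeta]^N$, where $0<\zeta\le1$. Put
$$\varphi(x)=\int\psi(cx)\,\nu(c)\,dc.$$
This function is continuous and homogeneous, and it is smooth in the open orthant. It is an entropy, because $\psi-\eta_0h$ is concave and each function $h(c\,\cdot)$ is an entropy.

Choose $\zeta$ so small that $\|\varphi-\psi\|\le\eta$ and $\int F(cp)\nu(c)\,dc\le F(p)+\eta/2$ on $\Delta$. We have $J_w(\varphi)=\int J_{cw}(\psi)\nu(c)\,dc$, and $g(w)\le g(cw)$ by (2). Therefore
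$$e(p,u\varphi)\le\int e(cp,u\psi)\,\nu(c)\,dc.$$

Put $Z_u(x)=\big(e(x,u\psi)/r(u)-F(x)\big)_+$. This function is upper semicontinuous, hence measurable. By the hypothesis and homogeneity, $Z_u\to0$ almost everywhere in the orthant. Lemma 2(a) gives
$$e(x,u\psi)\le e(x,u\eta_0h)\le4N|x|\,M(u\eta_0/6)=O(r(u))\,|x|.$$
By dominated convergence, $\int_{|x|\le2}Z_u\to0$. Finally, a change of variables yields
$$\frac{e(p,u\varphi)}{r(u)}\le F(p)+\frac\eta2+\frac{\max\nu}{p_1\cdots p_N}\int_{|x|\le2}Z_u(x)\,dx.$$
The last term tends to zero uniformly on compact subsets of $\Delta^\circ$. □

## Appendix C. Proof of Lemma 9

We adapt the method of half-relaxed limits [16]. Put $\ell=\|\liminf_t\Phi_t/\rho(t)\|$. Fix $\eta>0$, take $\delta\le\eta$ from Lemma 6, and define
$$\chi_t=\frac{(\Phi_t\circ T)/\rho(t)+\eta h}{1-\delta},\qquad\eta'=2\eta(1+2\|h\|).$$
Apply (7) to $Tw$ and use Lemma 6. For large $t$ this gives
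$$g(w)+\rho(t)\sum_\omega\chi_t(w^\omega)\le\rho(t+\tau)\chi_{t+\tau}(p)+\eta'\rho'(t).\tag{14}$$

Uniformly bounded concave functions are uniformly Lipschitz on $T\Delta$, so the $\chi_t$ are equicontinuous. Hence $\psi=\liminf\chi_t$ is continuous, and $\inf_{s\ge t}\chi_s\to\psi$ uniformly. Moreover, $\psi-\eta h$ is concave and $\|\psi\|\le(\ell+\eta\|h\|)/(1-\delta)$.

We claim that, whenever $\psi\in\mathcal F_p$,
$$\mathcal E\psi(p)\le\tau\psi(p)+\eta'.\tag{15}$$

*A test function.* Fix such a $p$ and $\zeta>0$, and take $q$ from (3) for $\psi$. Then $q\le\psi$, with equality only at $p$. Let $m_t=\min_\Delta(\chi_t-q)$, attained at $x_t$. We have $\liminf m_t=0$. Along any sequence with $m_t\to0$, we also have $x_t\to p$.

*A sequence of times.* There is a sequence of integers $s\to\infty$ along which
$$m_s\to0,\qquad m_{s\pm1}\ge m_s-o(1/s).\tag{16}$$
To see this, fix $b\in(0,1)$. Choose an arbitrarily large $t_0$ with $m_t\ge-b^2$ for $t\ge t_0$, and then $s_0\ge10t_0$ with $m_{s_0}\le b^2$. Let $s$ minimise $m_s+b|\ln(s/s_0)|$ over $s\ge t_0$. Then $|m_s|\le b^2$ and $|\ln(s/s_0)|\le2$, so $s>t_0$. Minimality gives $m_{s\pm1}\ge m_s-2b/s$. Letting $b\to0$ proves (16).

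*The inequality at $x_s$.* Along this sequence put $t=s-\tau$. In (14), use $\chi_t\ge q+m_t$ and $\chi_s(x_s)=q(x_s)+m_s$. Every split $w'$ with prior $x_s$ then satisfies
$$\begin{aligned}g(w')-\rho(t)J_{w'}(q)&\le(\rho(s)-\rho(t))(q(x_s)+m_s)+\rho(t)(m_s-m_t)+\eta'\rho'(t)\\&\le(\tau\psi(p)+\eta'+o(1))\,\rho'(t).\end{aligned}$$

*Transfer to $p$.* Given a split $w$ with prior $p$, take $w'=cw$, where $c=x_s/p$ coordinatewise. By (2), $g(w')\ge(1-o(1))g(w)$. The functions $q(c\,\cdot)$ converge to $q$ in $C^2(\Delta)$, so
$$J_{w'}(q)=J_w(q(c\,\cdot))\le J_w(q)+o(1)\,\mathbf E_P\|p^\omega-p\|^2\le(1+2\zeta+o(1))J_w(\psi).$$
All the estimates are uniform in $w$. Along the sequence we therefore have
$$e\big(p,(1+3\zeta)\rho(t)\psi\big)\le(\tau\psi(p)+\eta'+o(1))\,\rho'(t).$$
Regularity gives $(1+3\zeta)^{-\mu}\mathcal E\psi(p)\le\tau\psi(p)+\eta'$. Letting $\zeta\to0$ proves (15).

Now apply Lemma 7 with $F=\tau\psi+\eta'$. It gives an entropy $\varphi$ with $\|\varphi-\psi\|\le\eta$ and $\mathcal E\varphi\le\tau\varphi+\eta'+2\eta$. The entropy $\varphi+\tau(\eta'+2\eta)$ is feasible in (5). Thus $c^\tau\le\|\psi\|+\eta'+3\eta$, and letting $\eta\to0$ gives $c^\tau\le\ell$. □

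## Appendix D. Proof of Theorem 5

Semialgebraicity was used to obtain asymptotics of game values by Bewley and Kohlberg [17]. We need the following standard facts [18].

- In an o-minimal structure, definability is preserved by derivatives and by finite-valued suprema and infima over definable families.
- A definable function of one variable is eventually $C^1$ and has a limit in $[-\infty,+\infty]$.
- An eventually positive semialgebraic function is asymptotic to a positive multiple of a rational power.

In particular, $M$ is definable, and so is $u\mapsto e(p,uq)$ for every $p$ and every polynomial $q$.

Suppose that $M(u)=0$ for some $u$. Lemmas 2(a) and 10, with $\Psi_t=6uh$, then give a constant additive term for two experts. This forces mixability ([1]; see [2, Proposition 3]). Hence $M>0$.

In case (i), $M(u)\sim Ku^{-\mu}$ with $K>0$ and rational $\mu>0$. We take $\rho=t^\alpha$ with $\alpha=1/(1+\mu)$.

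In case (ii), $-uM'(u)/M(u)$ has a limit $\mu$, and the hypothesis places it in $[1/k,k]$. The stated $\rho$ is therefore a scale with $\alpha=1/(1+\mu)$, and $r\sim\alpha M$.

In both cases $M/r$ has a finite positive limit. For a polynomial $q\in\mathcal F_p$, the definable ratio $e(p,uq)/M(u)$ has a limit, which is finite and positive by (4). For general $\varphi\in\mathcal F_p$, the polynomial in (3) satisfies
$$e(p,uq)\le e(p,u\varphi)\le e\big(p,uq/(1+2\zeta)\big).$$
So the upper and lower limits of $e(p,u\varphi)/r(u)$ differ by a factor of at most $(1+2\zeta)^\mu$. Let $\zeta\to0$. □

## Appendix E. Proof of Theorem 16

Write $K=K_\varepsilon$, $v=p(1-p)$ and $Y=\bar a_1-\bar a_2$, so that $|Y|\le2L$. The function $K$ is bounded, continuous and symmetric. If it vanishes anywhere, then $g\equiv0$ by (10), and $a(\varepsilon)=A(\varepsilon)=0$. So assume $K>0$. For $|z|\le\zeta v$, the definition of $K$ gives
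$$\frac{K(p)}{1+\zeta}\le K(p+z)\le\frac{K(p)}{1-\zeta},\qquad (p+z)(1-p-z)\le(1+\zeta)v.\tag{17}$$

*Upper bound.* Define $\Phi$ by $\Phi(0)=\Phi(1)=0$ and $-\Phi''=(1+\zeta)(K+4L/(\zeta v))$. By (17),
$$B_{\Phi,p}(p+z)\ge\Big(K(p)+\frac{4L}{\zeta v}\Big)\frac{z^2}2\qquad\text{for }|z|\le\zeta v.$$
Convexity then gives $B_{\Phi,p}(p+z)\ge2L|z|$ for $|z|\ge\zeta v$. Hence $-Yz-B_{\Phi,p}(p+z)\le Y^2/(2K(p))$ for all admissible $z$.

By (10) and the definition of $K$, we get $g(w)-J_w(\Phi)\le\varepsilon$; for $p\in\{0,1\}$ this is trivial. Lemma 10 yields
$$a(\varepsilon)\le\Phi(1/2)=\int_0^{1/2}p\,(-\Phi''(p))\,dp=(1+\zeta)\big(A(\varepsilon)+4L\ln2/\zeta\big).$$

*Lower bound.* Let $a+\varepsilon n$ be an additive term with $a\ge0$. Take $\Psi_t$ from Lemma 8 and put $\Phi=a+\inf_{t\ge0}(\Psi_t+\varepsilon t)$. This function is concave, satisfies $0\le\Phi\le a$, and obeys $g(w)\le J_w(\Phi)+\varepsilon$.

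Define $q$ by $q(0)=q(1)=0$ and $-q''=\big((1-2\zeta)K-4L/(\zeta v)\big)_+$. We show that $\Phi\ge q$ on $(0,1)$. Otherwise $\Phi-q$ attains a negative minimum there. Let $p$ be the leftmost minimiser.

If $K(p)\le2L/(\zeta v)$, then $q$ is affine near $p$. So $\Phi-q$ is concave near its minimum, and hence constant there. This contradicts the choice of $p$.

If $K(p)>2L/(\zeta v)$, take $P,a_1,a_2$ attaining $K(p)$, and form the split with $z=-Y/K(p)$. It has $|z|<\zeta v$ and $\mathbf E_Pz^2>0$. By (10) and (17),
$$J_w(\Phi)\ge g(w)-\varepsilon\ge\frac{K(p)}2\mathbf E_Pz^2>\frac{1-2\zeta}{1-\zeta}\cdot\frac{K(p)}2\mathbf E_Pz^2\ge J_w(q).$$
But $J_w(\Phi-q)\le0$ at a minimum, so this is again a contradiction.

Consequently $a\ge q(1/2)\ge(1-2\zeta)A(\varepsilon)-4L\ln2/\zeta$. Since $4\ln2<3$, both stated bounds follow.

Finally, suppose that $a(\varepsilon)$ stays bounded as $\varepsilon\to0$. Then $R_n$ is bounded. The functions defined by (8) increase to a bounded $\Phi$ with $g(w)\le J_w(\Phi)$. Lemma 10 gives a constant additive term, so the game is mixable. In a non-mixable game, therefore, $a(\varepsilon)\to\infty$, and the two bounds give $a(\varepsilon)\sim A(\varepsilon)$. □
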